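# A Depth Hierarchy for Polynomial Predictability

Claude

*Autonomous unpublished manuscript*

## Abstract

Pitt and Warmuth classified prediction problems by the complexity of evaluating their concepts, and found complete problems for classes ranging from $\mathcal{NC}^1$ to $\mathcal P$. We ask whether the levels of such a classification differ in predictability, or whether a predictor for shallow concepts would already yield one for all circuits.

We prove a hierarchy theorem relative to oracles. For every $k\ge1$ there is an oracle relative to which circuits with $k$ layers of oracle gates are polynomially predictable, while circuits with $k+1$ layers are not even weakly predictable. Other oracles place the boundary between $\mathcal{AC}^k$ and $\mathcal{AC}^{k+1}$, or between $\mathcal{NC}$ and $\mathcal P$. Concepts and predictors have access to the same oracle.

Each oracle also supplies trapdoor permutations that are evaluated by a single gate. Hence no relativizing argument derives the unpredictability of $\mathcal{NC}$ from one-way functions, however easy they are to evaluate. It follows that no black-box construction obtains a weak pseudorandom function, or a generator of linear stretch, from a one-way permutation with $n^{o(1)}$ rounds of calls. For every $\epsilon>0$, $n^\epsilon$ rounds suffice.

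## 1 Introduction

A concept is *predictable* if an efficient algorithm, after seeing random labeled examples from an arbitrary distribution, can label a new example with small error. This paper studies how the predictability of a class of concepts depends on the number of sequential steps needed to evaluate them.

### Prediction and the complexity of evaluation

Pitt and Warmuth [20] grouped prediction problems by the complexity of deciding whether a given word belongs to a given concept. They showed that formulas, DFAs, NFAs, context-free grammars and circuits are prediction-complete for $\mathcal{NC}^1$, $\mathcal{LOG}$, $\mathcal{NLOG}$, $\mathcal{LOGCFL}$ and $\mathcal P$, respectively. Their work raises two general questions.

The first is whether the classification collapses. They asked whether particular levels are equivalent, and suggested that Turing reductions might succeed where their many-one reductions did not. Satisfiability does collapse: one guesses the value of every gate of a circuit and checks all the guesses in parallel. Is there an analogous theorem for prediction?

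The second is what makes the low levels hard. Any one-way function makes circuits unpredictable [9, 12]. Pitt and Warmuth [20, Section 7] proposed to obtain hardness for a smaller complexity class from hard-to-invert functions that can be evaluated in that class. Is this valid as a general principle?

We show that neither question has a positive answer by a proof that relativizes.

### Previous results

Shallow classes are known to be unpredictable under specific assumptions. Kearns and Valiant [14] treated formulas and DFAs, Kharitonov [15] constant-depth circuits, and Vardi [24] decision trees. Shallow pseudorandom functions are likewise built from specific assumptions, or from stronger primitives such as synthesizers [8, 18]. From one-way functions in logspace, Applebaum, Ishai and Kushilevitz [3] obtain one-way functions in $\mathcal{NC}^0$, but their general construction of generators in $\mathcal{NC}^0$ has sublinear stretch.

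Viola [25], Bronson, Juma and Papakonstantinou [6], and Miles and Viola [17] ruled out linear stretch for restricted black-box constructions with one round of calls. Beimel, Malkin and Mazor [4] and Alon, Dinur and Venkitasubramaniam [2] proved lower bounds for classes of black-box constructions of pseudorandom functions from generators. We know of no earlier bound for one-way permutations that allows many rounds, polynomially many calls per round, and arbitrary computation between rounds.

The theorem that inner product lies outside the communication polynomial hierarchy [7] excludes a many-one prediction-preserving reduction from formulas to DNF. It does not address other ways of using a predictor. Depth hierarchies for *computation* relative to oracles appear in [1, 26]. These do not separate prediction problems, since relative to a random oracle a single gate is already unpredictable. Oracles separating the hardness of learning from other kinds of hardness appear in [13, 27].

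### A hierarchy theorem

We measure a circuit by its *oracle depth*, the largest number of oracle gates on a path. Our main result, Theorem 2.5, takes two depth bounds $d$ and $T$, with $T$ slightly larger than $d$. It gives an oracle relative to which:

- every prediction problem of depth $d$ is predictable;
- some prediction problem of depth $T$ is not weakly predictable;
- a trapdoor permutation is evaluated by one gate.

One may take $d=k$ and $T=k+1$. One may also take for $d$ any nondecreasing function of growth $n^{o(1)}$.

The difficulty is to make depth $d$ predictable without making everything predictable. The collapse of satisfiability to one layer of oracle gates holds relative to every oracle. So an oracle that found consistent concepts for all classes of depth one would solve all of relativized $\mathcal{NP}$. Moreover, whatever help the oracle gives to the predictor is also available to the concepts.

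### The method

Our oracle explains a sample by a concept together with a few *edits*, which are false claims about the oracle. It draws the explanation at random, from a distribution that charges slightly less for information used at a later level of the circuit. Inventing the answer of a gate is then cheaper than guessing a secret input to that gate, so explanations reveal no secrets. The discount compounds to only a constant factor over all levels. Explanations are therefore short, and short explanations predict.

The help is placed at the end of a chain of $T$ passwords, as are the labels of the hard concepts. We show that an efficient algorithm cannot cause an explanation of smaller depth to reach the end of a fresh chain.

Several ingredients have precedents. Oracles that sample a solution at random were introduced by Simon [23], and a depth-limited version appears in [11]. Iterated oracle functions force sequential computation in [1]. Our distribution has the form of McFadden's nested logit model [16], and Lemma 3.4 is a familiar property of that model. Our treatment of permutations follows an idea of Nayak [19].

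Section 2 gives definitions and states the theorem. Section 3 introduces explanations, and Section 4 shows that they do not reveal hidden strings. Section 5 constructs the oracle and the predictor. Section 6 proves the hardness claims, and Section 7 derives the consequences. Section 8 discusses limitations and open problems.

## 2 Relativized Predictability

All strings are binary, and $\log$ has base two.

**Definition 2.1** ([20]) *A* prediction problem *is a set $R$ of representations, each $r\in R$ denoting a concept $c(r)\subseteq\{0,1\}^*$. It is* predictable *if some polynomial-time algorithm has the following property for all $s,n,\epsilon$, all $r\in R$ with $|r|\le s$, and all distributions on words of length at most $n$. Given $s,n,\epsilon$ and $\mathrm{poly}(s,n,1/\epsilon)$ random labeled examples of $c(r)$, it mislabels a new random word with probability at most $\epsilon$. The problem is* weakly predictable *if error $\frac12-\frac1{q(s,n)}$ can be achieved for some polynomial $q$.*

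Our predictors are deterministic. Our hardness claims hold against all probabilistic polynomial-time oracle algorithms.

**Definition 2.2** *An* oracle *is a family of named functions, each with a fixed input length and output length. A* point *is a name together with an argument. A* partial oracle *may be undefined at some points.*

*An* oracle circuit *has Boolean gates and gates for these functions. The* size *of an oracle gate or query is its number of input and output bits. The* level *of an oracle gate is the largest number of oracle gates on a path ending with it. The* oracle depth *of the circuit is the largest level.*

**Definition 2.3** *A prediction problem has* depth $d$ *if a polynomial-time algorithm maps $(1^s,1^n)$ to an oracle circuit $C_{s,n}$ such that:*

1. *on padded inputs $r\in R$ and $x$ with $|r|\le s$ and $|x|\le n$, the circuit decides whether $x\in c(r)$;*
2. *its oracle depth is at most $d(s+n)$ whenever $s+n$ is sufficiently large.*

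**Comments:** Our oracles can be coded as languages by writing names in unary and asking for one output bit at a time. Either kind of gate is simulated by one layer of polynomially many gates of the other kind, so depth is unaffected.

Boolean gates do not count toward depth. Thus evaluation in relativized $\mathcal{AC}^k$ implies depth $O(\log^k n)$. Evaluation in relativized $\mathcal{LOG}$, or in $\mathcal{NLOG}$ with the convention of [22], implies depth one. Indeed, each query is determined by the configuration in which the machine begins to write it, so all possible queries can be asked at once.

**Definition 2.4** *A pair $(d,T)$ of nondecreasing functions on the positive integers is* admissible *if $1^n\mapsto1^{T(n)}$ is computable in polynomial time and, for every integer $c\ge1$, we have $d(n^c)<T(n)$ for all sufficiently large $n$.*

Since $T$ is polynomially bounded, admissibility implies $d(n)=n^{o(1)}$.

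**Theorem 2.5** *For every admissible pair $(d,T)$ there is an oracle relative to which:*

1. *every prediction problem of depth $d$ is predictable;*
2. *some prediction problem of depth $T$ is not weakly predictable, even under the uniform distribution and with membership queries on words other than the test word;*
3. *there is a family of trapdoor permutations, each evaluated by a single oracle gate.*

We fix $(d,T)$ until the proof is completed in Section 6.

## 3 Explanations of a Sample

The names and lengths of the oracle functions are specified in Section 5. For now we need only that each function has a designated block of input bits, possibly empty, called its *password*.

**Definition 3.1** *A* request *is a string $u$, of length $N\ge2$, that encodes with arbitrary padding:*

- *an oracle circuit $C(r,x)$, where $r\in\{0,1\}^s$, of oracle depth $D\le d(N)$;*
- *labeled words $(x_1,y_1),\ldots,(x_M,y_M)$;*
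- *a serial number.*

*Let $C_u$ be the circuit with input $r$ that consists of the $M$ copies $C(r,x_i)$. We require its oracle gates to have total size at most $N/2$.*

In this section and the next we fix a request, and "gate" means an oracle gate of $C_u$.

**Definition 3.2** *An* edit *at a gate $g$ with $t$ output bits is one of the following:*

- *a* literal *$y\in\{0,1\}^t$, of weight $2^{-t}N^{-3}$;*
- *a* pointer *to a gate whose level is at most that of $g$ and whose password has $t$ bits. It has weight $N^{-3}$ and stands for the password supplied to that gate.*

*An* explanation *is a sequence $\pi=(a_0,\ldots,a_D)$. Here $a_0\in\{0,1\}^s$, and for $j\ge1$, $a_j$ is a set of edits at distinct gates of level $j$. Put $\omega(a_0)=2^{-s}$. For $j\ge1$, let $\omega(a_j)$ be the product of the weights of its edits, so that $\omega(\emptyset)=1$.*

The *run* of $\pi$ under a partial oracle $O$ evaluates $C_u$ on $r=a_0$, using a table that is initially empty. Level $j$ proceeds in three steps.

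1. Each gate of level $j$ *asks* the point given by its name and input.
2. The edits of $a_j$ are carried out in a fixed order of the gates. An edit at $g$ enters its string in the table as the value of the point asked by $g$, replacing any previous entry.
3. Each gate of level $j$ outputs the table's value for its point, if there is one. Otherwise it *reads* the point and outputs the value given by $O$.

The run *fails* if it reads an undefined point. The explanation is *valid* if its run does not fail and produces $y_1,\ldots,y_M$. Let $V(O)$ be the set of valid explanations. Making points undefined removes from $V(O)$ exactly those explanations that read them.

Explanations are the leaves of a finite tree. The root has level $-1$, and the nodes of level $j$ are the prefixes $(a_0,\ldots,a_j)$. A node of level $j\ge0$ has a run through level $j$. Unless it fails, this run determines the points asked at level $j+1$.

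**Definition 3.3** *Let $\alpha=1-\frac1{2D+2}$. For a set $V$ of leaves, let $Z_V$ be the indicator of $V$ on the leaves, and for every other node let*
$$Z_V(v)=\sum_a\omega(a)\,Z_V(va)^\alpha ,$$
*where $va$ ranges over the children of $v$. If $V\neq\emptyset$, let $\mu_V$ be the distribution of the leaf reached from the root by moving from $v$ to $va$ with probability $\omega(a)Z_V(va)^\alpha/Z_V(v)$. If $V=\emptyset$, let $\mu_V$ be concentrated on a symbol $\bot$, which asks nothing.*

We write $Z_O$ and $\mu_O$ when $V=V(O)$. Let $v_{-1},v_0,\ldots,v_D=\pi$ be the path to a leaf $\pi\in V$. Multiplying the transition probabilities gives
$$\mu_V(\pi)=\Big(\prod_{j=0}^D\omega(a_j)\Big)\;Z_V(v_{-1})^{-1}\prod_{j=0}^{D-1}Z_V(v_j)^{-(1-\alpha)}. \tag{1}$$

**Lemma 3.4** *If $\pi\in V'\subseteq V$, then $\mu_V(\pi)\le\mu_{V'}(\pi)$. Consequently, for any $V'\subseteq V$, samples from $\mu_V$ and $\mu_{V'}$ can be coupled to agree unless the first lies in $V\setminus V'$.*

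**Proof:** We have $Z_{V'}\le Z_V$ at every node, and all exponents of $Z_V$ in (1) are negative. $\square$

**Lemma 3.5** *Suppose that $V$ contains an explanation without edits. Then a sample from $\mu_V$ has at most $4(s+D+1)$ edits with probability at least $\frac12$.*

**Proof:** Let $\#a$ be the number of edits in $a$, with $\#a_0=0$. There are at most $N/2$ gates, and the edits at any one gate have total weight at most $N^{-2}$. So at each level $j\ge1$,
$$\sum_a\omega(a)2^{\#a}\le(1+2N^{-2})^{N/2}\le2.$$
At level $0$ this sum is $1$.

Put $X_j=-\log Z_V(v_j)$ along the sampled path. By the definition of the transition probabilities,
$$\mathbb E\big[\,2^{\#a_j+\alpha X_j-X_{j-1}}\mid v_{j-1}\big]\le\sum_a\omega(a)2^{\#a}\le2 .$$
Jensen's inequality gives $\mathbb E[\#a_j+\alpha X_j-X_{j-1}]\le1$. Multiply by $\alpha^j$ and sum over $0\le j\le D$. Since $X_D=0$, we obtain
$$\sum_j\alpha^j\,\mathbb E[\#a_j]\le X_{-1}+D+1.$$
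Along the explanation without edits, $Z_V\ge1$ at every level $j\ge0$. Hence $X_{-1}\le s$. Also $\alpha^D\ge\frac12$. The expected number of edits is thus at most $2(s+D+1)$, and Markov's inequality applies. $\square$

## 4 Properties of Random Explanations

We first bound the effect of changing $V$ in a few subtrees. We then show that a small change to the oracle is a change of this kind. A set $F$ of nodes is an *antichain* if none is an ancestor of another. A leaf is *below* $F$ if its path meets $F$.

**Lemma 4.1** *Let $F$ be an antichain of nodes of levels $0,\ldots,D-1$, and let $K\ge1$. Suppose that $V$ and $V'$ agree on the leaves not below $F$, and that $Z_{V'}(v)\le KZ_V(v)$ for all $v\in F$. If $V$ is empty, so is $V'$. Otherwise, let $\varepsilon$ be the $\mu_V$-probability of being below $F$. Then*
$$\sum_{\pi\in V\text{ not below }F}\min\{\mu_V(\pi),\mu_{V'}(\pi)\}\ \ge\ 1-3K^\alpha\varepsilon .$$

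**Proof:** Consider the nodes with no proper ancestor in $F$. For such a node $v$, let $\kappa(v)$ be the probability that the $\mu_V$-walk started at $v$ meets $F$. Put $\kappa(v)=0$ if $Z_V(v)=0$. We claim that
$$Z_{V'}(v)^\alpha\le(1+K^\alpha\kappa(v))\,Z_V(v)^\alpha. \tag{2}$$
This holds by hypothesis if $v\in F$ or $v$ is a leaf. For any other $v$, summing (2) over the children with weights $\omega$ gives
$$Z_{V'}(v)\le(1+K^\alpha\kappa(v))\,Z_V(v). \tag{3}$$
This implies (2) for $v$, because $\alpha\le1$. At the root, (3) settles the case $V=\emptyset$.

Now let $\pi\in V$ not be below $F$, so that also $\pi\in V'$. Put $\theta_{-1}=1$, and $\theta_j=1-\alpha$ for $0\le j<D$. By (1) and (3),
$$\frac{\mu_{V'}(\pi)}{\mu_V(\pi)}\ge\prod_j(1+K^\alpha\kappa(v_j))^{-\theta_j}\ge1-K^\alpha\sum_j\theta_j\kappa(v_j).$$
The right side is at most $1$. For each $j$, the sum of $\mu_V(\pi)\kappa(v_j)$ over these $\pi$ is at most $\varepsilon$. Since $\sum_j\theta_j\le2$, the sum in the lemma is at least $1-\varepsilon-2K^\alpha\varepsilon$. $\square$

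**Lemma 4.2** *Let $O$ and $O'$ be partial oracles that agree outside a finite set $P$, on which $O'$ is defined. Let $v$ be a node of level $j\ge0$ whose run is the same under both and does not fail. Suppose that each $p\in P$ has a* repair*: an edit of weight $w_p$ that supplies the value $O'(p)$ when placed, in any continuation of $v$, at any gate of level greater than $j$ that asks $p$. Then*
$$Z_{O'}(v)\le Z_O(v)\prod_{p\in P}\frac2{w_p}.$$

**Proof:** The *current oracle* of a run is its oracle overwritten by its table. Consider two descendants $v',v''$ of $v$ at the same level, run under $O'$ and $O$ respectively. Suppose that neither run fails and that they have the same wire values. Suppose also that their current oracles agree outside a set $Q\subseteq P$, on which the current oracle of $v'$ equals $O'$. We show by induction from the leaves that
$$Z_O(v'')\ge Z_{O'}(v')\prod_{p\in Q}\frac{w_p}2 .$$
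The lemma follows by taking $v'=v''=v$, with $Q$ the set of points of $P$ that are not in the table.

At a leaf, the two runs produce the same outputs, so the claim holds. Otherwise let $Q_1$ consist of the points of $Q$ asked at the next level. Take a child $v'a$ with $Z_{O'}(v'a)>0$. Form $a^+$ from $a$ as follows: for each $p\in Q_1$ that $a$ does not edit, add the repair of $p$ at the first gate of that level asking $p$.

The nodes $v'a$ and $v''a^+$ satisfy the inductive hypothesis with $Q\setminus Q_1$. The map $a\mapsto a^+$ is at most $2^{|Q_1|}$-to-one, and $\omega(a^+)\ge\omega(a)\prod_{p\in Q_1}w_p$. Therefore
$$Z_O(v'')\ge\prod_{p\in Q_1}\frac{w_p}2\cdot\Big(\prod_{p\in Q\setminus Q_1}\frac{w_p}2\Big)^{\alpha}\sum_a\omega(a)Z_{O'}(v'a)^\alpha .$$
The sum equals $Z_{O'}(v')$. The middle product is at most $1$, so dropping its exponent only decreases the right side. $\square$

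The next lemma contains the two facts used in Section 6. Part (a) says that a change at a random point goes unnoticed. Part (b) says that a long password is not used before it has been obtained.

**Lemma 4.3** *Let $O$ be a partial oracle. Let $p_z$, for $z\in\{0,1\}^\ell$, be distinct points of a function with $t$ output bits, and let $y\in\{0,1\}^t$.*

*(a) Let $O_z$ be $O$ with the value at $p_z$ set to $y$. For each $z$, samples from $\mu_O$ and $\mu_{O_z}$ can be coupled so that, except with probability $\eta_z$, they are equal and do not ask $p_z$. The average of $\eta_z$ is at most $6N^42^{\alpha t-\ell}$.*

*(b) Suppose that $z$ is the password of $p_z$. Let $p^\circ$ be a point of another function, with $\ell$ output bits, at which $O$ is undefined. Let $O_z$ be $O$ with value $y$ at $p_z$ and value $z$ at $p^\circ$. Say that an explanation* guesses *if its run under $O_z$ reads $p_z$ at some level without having read $p^\circ$ at an earlier level. The $\mu_{O_z}$-probability of guessing, averaged over $z$, is at most $12N^72^{t-\ell}$.*

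**Proof:** Let $V=V(O)$. Let $F_z$ consist of the nodes whose run under $O$ has not failed, has not asked $p_z$, and asks $p_z$ at the next level. This is an antichain, and its nodes have the same runs under $O$ and $O_z$. Let $\varepsilon_z$ be the $\mu_V$-probability of being below $F_z$. A run asks at most $N$ points, so $\sum_z\varepsilon_z\le N$.

(a) A leaf not below $F_z$ has the same run under both oracles. Apply Lemma 4.2 with the literal $y$ as the repair of $p_z$. It gives $Z_{O_z}\le KZ_O$ on $F_z$, with $K=2^{t+1}N^3$. By Lemma 4.1 we can take $\eta_z\le3K^\alpha\varepsilon_z$, and averaging gives the bound. If $V$ is empty, both samples are $\bot$.

(b) Let $v\in F_z$. Some gate at the next level has password $z$, and a pointer to that gate is a repair of $p^\circ$. The literal $y$ is a repair of $p_z$. Lemma 4.2 gives $Z_{O_z}(v)\le KZ_O(v)$ with $K=2^{t+2}N^6$.

Let $V_z'$ consist of the members of $V(O_z)$ below $F_z$ and the members of $V$ not below $F_z$. The latter neither ask $p_z$ nor read $p^\circ$, so $V_z'\subseteq V(O_z)$.

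Every explanation that guesses is below $F_z$, since its runs under $O$ and $O_z$ coincide until it first asks $p_z$. By Lemma 3.4, the probability of guessing is at most the $\mu_{V_z'}$-probability of being below $F_z$. By Lemma 4.1 this is at most $3K\varepsilon_z$. Averaging completes the proof. $\square$

**Comments:** We will use (a) with $t=\ell$, and this is why we need $\alpha<1$. Pointers are needed for (b). A circuit may guess a password and, in parallel, obtain it honestly and compare the two. A pointer lets an explanation pass this comparison without paying for the password twice.

## 5 Predictable Concepts

### The oracle

For each $n\ge1$ the oracle has the following functions:

- $f_n:\{0,1\}^n\times\{0,1\}^n\to\{0,1\}^n$, with empty password;
- $h_{n,i}:\{0,1\}^n\times\{0,1\}^{\ell_i}\to\{0,1\}^{\ell_{i+1}}$ for $1\le i\le T(n)$, whose second argument is the password.

Here $\ell_1=0$, and $\ell_i=3n+2n(T(n)+1-i)$ for $2\le i\le T(n)+1$.

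By *data* we mean any choice of the functions $f=(f_n)$ and of strings $\rho(u)\in\{0,1\}^{2|u|}$, one for each nonempty $u$. Given data, we define a random oracle $\mathcal O(f,\rho)$.

For each $u$ of length $n$, let $z_{u,1}$ be empty, and choose independent uniform passwords $z_{u,i}\in\{0,1\}^{\ell_i}$ for $2\le i\le T(n)$. Let $z_{u,T(n)+1}$ be the *payload* $\rho(u)B(u)$, where $B(u)\in\{0,1\}^n$ is defined below. Put
$$h_{n,i}(u,z)=\begin{cases}z_{u,i+1}&\text{if }z=z_{u,i},\\ 0^{\ell_{i+1}}&\text{otherwise.}\end{cases}$$
The points of the functions $h_{n,i}$ with first argument $u$ form the *chain* $u$. We call $|u|$ its *width*. Its $i$-th *link* is the point $(u,z_{u,i})$ of $h_{n,i}$. Anyone can obtain the payload with $T(n)$ successive queries.

The *hypothesis* of a valid explanation consists of $a_0$ and the list of table entries made in its run, in order, each with its level. It labels a word $x$ by evaluating $C(a_0,x)$, where a gate of level $j$ uses the last entry of level at most $j$ for its point, and uses the oracle if there is none. The hypothesis agrees with the sample in the request.

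We define $B(u)$ by induction on $|u|$. If $u$ is a request, draw $\pi(u)$ from its distribution $\mu_{\mathcal O}$, with fresh coins. This distribution depends only on $f$ and on chains of width at most $|u|/2$. If $u$ is not a request, put $\pi(u)=\bot$. If $\pi(u)$ is an explanation with at most $4(s+D+1)$ edits, let $B(u)$ be a nonzero encoding of its hypothesis, provided that this fits in $|u|$ bits. In all other cases let $B(u)=0^{|u|}$.

Finally we choose the data at random. Let the maps $f_n(e,\cdot)$, and one further map $\gamma_n$ for each $n$, be independent uniform permutations of $\{0,1\}^n$. Let the bits $b(u)$ be independent and uniform. For $u=\tau x$ with $|\tau|=|x|=n$, let $\rho(u)$ consist of
$$b(u),\qquad e=\gamma_n(\tau),\qquad\text{the preimage of }x\text{ under }f_n(e,\cdot),$$
followed by zeros. For odd $|u|$, let $\rho(u)$ be zero. We show that the resulting oracle satisfies each part of Theorem 2.5 with probability one.

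### The predictor

**Proof of Theorem 2.5(1):** Call a request *consistent* if it has a valid explanation without edits. Group the requests of length $N$ that differ only in their serial numbers, using the numbers $1,\ldots,2N$.

Condition on the data and on all chains of width less than $N$. By Lemma 3.5, the $2N$ independent draws for a consistent group all have too many edits with probability at most $2^{-2N}$. There are at most $2^N$ groups. By the Borel–Cantelli lemma, with probability one there is an $N_0$ such that this happens to no consistent group of length $N\ge N_0$.

Let $R$ have depth $d$. The predictor constructs $C=C_{s,n}$, first increasing $s$ if necessary so that the depth bound holds. Let $|C|$ be the length of an encoding of $C$ that lists all wires. A table entry takes $O(|C|)$ bits. So a hypothesis with the permitted number of edits has length at most $\beta=O(|C|^2)$, regardless of the sample size.

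The predictor takes $M=\lceil\frac2\epsilon(\beta+1+\ln\frac2\epsilon)\rceil$ examples. It forms the corresponding group of $2N$ requests, padded to a sufficiently large polynomial length $N\ge\max\{N_0,s+n\}$. These requests are consistent, because of the target representation. The predictor follows their chains, and labels the test word with the first hypothesis it obtains.

That hypothesis agrees with the sample and belongs to a fixed set of fewer than $2^{\beta+1}$ functions. As in [5], the probability that any such function with error above $\epsilon/2$ agrees with the sample is at most $2^{\beta+1}(1-\epsilon/2)^M\le\epsilon/2$. The prediction is thus wrong with probability at most $\epsilon$. $\square$

## 6 Unpredictable Concepts

The oracle $\mathcal O(f,\rho)$ refers to itself, so one value of the data can influence very many payloads. We first remove this influence by generating payloads only when they are needed.

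Fix arbitrary data. Let $A$ be a deterministic algorithm whose queries have total size at most $L$. Its running time is unrestricted, and it may depend on the data.

**Definition 6.1** *The* lazy run *$\Pi_m$ of $A$ is the following process. Draw all passwords, and draw the payloads of all chains of width less than $m$, as in Section 5. The other chains are* closed*, and their last links are undefined.*

*When $A$ queries a point of a closed chain, that chain becomes* pending*. While any chain is pending, the shortest pending $u$, with ties broken lexicographically, is* opened*:*

1. *$\pi(u)$ is drawn with respect to the present partial oracle;*
2. *the last link of $u$ receives the resulting payload;*
3. *every closed chain in which $\pi(u)$ reads a point becomes pending.*

*When no chain is pending, the query of $A$ is answered.*

Opening $u$ makes chains of total width at most $|u|/2$ pending. Hence there are at most $2L$ openings, each of width at most $L$.

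**Lemma 6.2** *If $d(L)<T(\lambda)$, then the outputs of $A$ under $\mathcal O(f,\rho)$ and in $\Pi_\lambda$ have statistical distance at most $48\,T(L)L^82^{-\lambda}$.*

**Proof:** For $m>L$, the process $\Pi_m$ is the true run. We compare $\Pi_{m+1}$ with $\Pi_m$ for $\lambda\le m\le L$.

Call a chain of width $m$ *exposed* once $A$ has queried one of its points, or an explanation drawn at an opening has read one. In $\Pi_m$, an exposed chain of width $m$ is opened before any further chain of larger width. Its payload has the true distribution, since it depends only on narrower chains, and its opening makes nothing pending. So we may draw these payloads in advance. Then $\Pi_m$ is just $\Pi_{m+1}$ with the last links of unexposed chains of width $m$ left undefined.

By Lemma 3.4, the processes can be coupled to agree unless the following occurs in $\Pi_{m+1}$: a drawn explanation reads the last link of a previously unexposed chain $u'$ of width $m$.

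Such an explanation has $D\le d(L)<T(m)$ levels. It therefore cannot first read links $1,\ldots,T(m)$ at strictly increasing levels. So for some $i\ge2$ it reads link $i$ without having read link $i-1$ at an earlier level. We bound the probability of this event for fixed $u'$ and $i$.

Write $z=z_{u',i}$. Fix all other passwords and all payloads of width at most $m$. These are independent of $z$. Let $\Pi^\circ$ be $\Pi_{m+1}$ with every point of $u'$ undefined, halting if $A$ queries one of them. This process does not depend on $z$.

A *history* is the sequence of outcomes drawn before some opening. Let $H$ be a history of $\Pi_{m+1}$ such that $u'$ is still unexposed when that opening begins. None of its explanations reads a point of $u'$, so they have the same runs in $\Pi^\circ$. An outcome $\bot$ also remains forced in $\Pi^\circ$. Applying Lemma 3.4 to each draw gives, for every $z$,
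$$\Pr_{\Pi_{m+1}}[H\mid z]\le\Pr_{\Pi^\circ}[H]. \tag{4}$$

The history $H$ determines the next chain to be opened. It also determines the partial oracle at that time, up to the choice of $z$. As a function of $z$, this oracle has the form $O_z$ of Lemma 4.3(b). Here $p^\circ$ is link $i-1$ of $u'$, the point $p_z$ is $(u',z)$ of $h_{m,i}$, and $y=z_{u',i+1}$. The oracle $O$ is zero at every $p_z$.

Since $\ell_i-\ell_{i+1}=2m$, the next explanation guesses with probability at most $12L^72^{-2m}$ on average over $z$. The right sides of (4) sum to at most the expected number of openings in $\Pi^\circ$, which is at most $2L$. So the event for $(u',i)$ has probability at most $24L^82^{-2m}$.

Summing over at most $2^mT(L)$ pairs $(u',i)$, and then over $m\ge\lambda$, proves the lemma. $\square$

In $\Pi_\lambda$, a string $\rho(u)$ with $|u|\ge\lambda$ is consulted only if $u$ is opened. The next lemma controls the dependence on $f$. We write $g[x\mapsto y]$ for the function $g$ with its value at $x$ set to $y$.

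**Lemma 6.3** *Fix the data, the algorithm $A$, and $e,y\in\{0,1\}^\lambda$. Replace $g=f_\lambda(e,\cdot)$ by $g[x\mapsto y]$, leaving $\rho$ and $A$ unchanged. On average over $x$, the output distribution of $\Pi_\lambda$ changes in statistical distance by at most*
$$\delta=13L^5\,2^{-\lambda/(2d(L)+2)}.$$

**Proof:** Payloads of width less than $\lambda$ do not depend on $f_\lambda$. Use the same such payloads, and the same passwords, in both processes. Couple each opening by Lemma 4.3(a), with $t=\ell=\lambda$. Stop if a coupling fails or if $A$ queries $(e,x)$. Until then, the two partial oracles differ only at $(e,x)$.

The probability of reaching a given stage without stopping is at most its probability in the unchanged process, which does not depend on $x$. On average over $x$, the queries of $A$ therefore contribute at most $L2^{-\lambda}$. The openings contribute at most $2L\cdot6L^42^{-\lambda/(2d(L)+2)}$. $\square$

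In the following proofs $L$ is polynomial in $\lambda$. By admissibility, Lemma 6.2 applies for all large $\lambda$, and $\delta$ is negligible.

**Proof of Theorem 2.5(2):** Let a nonempty string $r$ represent the concept
$$c(r)=\{x:|x|=|r|\text{ and }b(rx)=1\}.$$
Membership is decided by following the chain $rx$. All possible lengths can be handled in parallel, so this problem has depth $T$.

Fix a probabilistic predictor with a polynomial clock, and a polynomial $q$. Consider the following test. Choose $r\in\{0,1\}^\lambda$ uniformly, and run $\lambda q(\lambda)^2$ independent trials of the predictor on $c(r)$ under the uniform distribution. The predictor *passes* if it is right in a fraction at least $\frac12+\frac1{2q(\lambda)}$ of the trials. If it has advantage $1/q(\lambda)$ for every $r$ relative to some oracle, then by Hoeffding's inequality it passes with probability at least $1-\exp(-\lambda/2)$ relative to that oracle.

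We bound the probability of passing when the oracle is random. Once the data, $r$ and the coins are fixed, the whole test is an algorithm $A$ as above, with the labels built in. By Lemma 6.2 we may use the lazy run $\Pi_\lambda$.

Now take all labels from an independent random function in place of $x\mapsto b(rx)$. The two experiments proceed identically until a chain $rx$ with $|x|=\lambda$ is opened. In the second experiment $r$ is independent of the run, so this has probability at most $2L2^{-\lambda}$.

In the second experiment, except with probability $\lambda^{O(1)}2^{-\lambda}$, every test word is one whose label has not yet been used. The prediction for such a word is right with probability exactly $\frac12$, conditionally on the past. Hoeffding's inequality then shows that the overall probability of passing is $2^{-\Omega(\lambda)}$.

By Markov's inequality and the Borel–Cantelli lemma, for almost every oracle the predictor passes with probability below $\frac12$ for all large $\lambda$. There are only countably many predictors and integer polynomials $q$. $\square$

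**Proof of Theorem 2.5(3):** The trapdoor is a uniform $\tau\in\{0,1\}^\lambda$, the public index is $e=\gamma_\lambda(\tau)$, and the permutation is $g=f_\lambda(e,\cdot)$. Following the chain $\tau y$ yields both $e$ and $g^{-1}(y)$. So key generation and inversion with the trapdoor take polynomial time.

Let an adversary receive $e$ and $y=g(x)$, with $x$ uniform. Fix its coins. By Lemma 6.2 we may use the lazy run. Apart from being given $e$, that run evaluates $\gamma_\lambda$ at most once per opening. It therefore opens a chain of width $2\lambda$ with prefix $\tau$ with probability at most $2L2^{-\lambda}$. At this cost we may set $\rho$ to zero on all such chains. Since $\gamma_\lambda$ is injective, $\rho$ is now independent of $g$.

Fix $\tau$ and all data except $g$. For any function $g'$, let $S(g',y,x)$ be the probability that the lazy run outputs $x$ on input $(e,y)$, with $g'$ in place of $g$. Choose $x'$ uniformly and independently. Lemma 6.3, averaged over $x'$, gives
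$$\mathbb E\,S(g,y,x)\le\mathbb E\,S(g[x'\mapsto0^\lambda],y,x)+\delta .$$

Let $\tilde g$ be $g$ with its values at $x$ and $x'$ exchanged, and put $g_0=\tilde g[x'\mapsto0^\lambda]$. The triple $(\tilde g,x,x')$ is uniform, and $y=\tilde g(x')$. Hence $x$ is independent of $(g_0,y)$. If $x\ne x'$, then $g[x'\mapsto0^\lambda]=g_0[x\mapsto y]$. Lemma 6.3, now averaged over $x$, gives
$$\mathbb E\,S(g_0[x\mapsto y],y,x)\le\mathbb E\,S(g_0,y,x)+\delta\le2^{-\lambda}+\delta .$$
Thus $\mathbb E\,S(g,y,x)\le2\delta+2^{1-\lambda}$.

The adversary's success probability, averaged over oracles, is therefore negligible. By Markov's inequality and the Borel–Cantelli lemma, for almost every oracle its success probability is eventually at most $\lambda^2$ times that average. There are countably many adversaries.

All three parts hold with probability one, so some oracle satisfies them together. $\square$

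## 7 Separations and Cryptographic Consequences

**Corollary 7.1** *For each $k\ge1$ there is an oracle relative to which the class of all circuits of oracle depth at most $k$ is predictable, and the class of all circuits of oracle depth at most $k+1$ is not weakly predictable.*

**Proof:** Take $d=k$ and $T=k+1$. The first class has depth $k$ by means of a universal circuit. Each of its $k$ layers contains $s$ gates for every oracle function of size at most $s$, and Boolean gates route their inputs and outputs as the representation directs. The concepts in the proof of Theorem 2.5(2) are polynomial-size members of the second class. $\square$

**Corollary 7.2** *For each $k\ge0$ there is an oracle relative to which every prediction problem with evaluation in uniform $\mathcal{AC}^k$ is predictable, and some problem with evaluation in uniform $\mathcal{AC}^{k+1}$ is not weakly predictable.*

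**Proof:** Take $d(n)=\lceil(\log 2n)^{k+1/2}\rceil$ and $T(n)=\lceil\log 2n\rceil^{k+1}$. Following a chain uses only wires and $T$ layers of oracle gates. $\square$

These corollaries exclude every relativizing proof that predictability of the lower class implies predictability of the higher one. In particular, they exclude relativizing many-one reductions and relativizing randomized Turing reductions.

**Corollary 7.3** *There is an oracle relative to which a one-way permutation is computed by one oracle gate, every prediction problem of depth $n^{o(1)}$ is predictable, and for every $\epsilon>0$ some problem of depth $n^\epsilon$ is not weakly predictable. In particular, all of $\mathcal{NC}$ is predictable and $\mathcal P$ is not.*

**Proof:** There are countably many uniform circuit families. List the depth bounds of those with subpolynomial oracle depth as $d_1,d_2,\ldots$, each made positive and nondecreasing. Choose $n_1<n_2<\cdots$ so that $\max_{i\le k}d_i(n)\le n^{1/k}$ for all $n\ge n_k$. Put $d(n)=\max_{i\le k}d_i(n)$ for $n_k\le n<n_{k+1}$, and $d(n)=1$ for $n<n_1$. Then $d$ eventually dominates every $d_i$, and it is admissible with $T(n)=n$.

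Apply Theorem 2.5. Since the public index is uniform, $(e,x)\mapsto(e,f_\lambda(e,x))$ is a one-way permutation. Padding the representations of the hard problem to a sufficiently large polynomial length lowers its depth to $n^\epsilon$ and preserves its hardness. $\square$

**Corollary 7.4** *Relative to the oracle of Corollary 7.3, uniform polynomial-size circuits of oracle depth $n^{o(1)}$ compute none of the following, where $n$ is the length of the key or seed:*

1. *a weak pseudorandom function on a domain of superpolynomial size;*
2. *the decryption function of a stateless, perfectly correct private-key encryption scheme secure for polynomially many messages;*
3. *a pseudorandom generator that stretches its seed by $n^{1-o(1)}$ bits or more.*

**Proof:** In the first two cases, regard the key as a representation and the first output bit as a label. This is a prediction problem of depth $n^{o(1)}$. A predictor with error $\frac14$ distinguishes the function from a random one, or decrypts a new random bit after seeing encryptions of known random bits.

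In the third case, $n^{o(1)}$ iterations of the generator double the length of the seed. The construction of [9], with inputs of $\lceil\log n\rceil^2$ bits, then gives a pseudorandom function of oracle depth $n^{o(1)}$. Both steps relativize, which contradicts the first case. $\square$

Fully black-box constructions relativize [21]. So none of these objects has such a construction from a one-way permutation with $n^{o(1)}$ rounds of calls. This holds for any polynomial number of calls, at any input lengths, with any polynomial-time computation between rounds.

The range $n^{o(1)}$ cannot be enlarged to any fixed power of $n$. Applying the permutation to blocks of length $n^\epsilon$, with one hard-core bit per block [10], gives stretch $\Omega(n^{1-\epsilon})$ in one round. Iteration and [9] then give all three objects in $n^{\epsilon+o(1)}$ rounds.

## 8 Conclusion

### Summary of results

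Relative to oracles, the depth of evaluation gives a strict hierarchy of prediction problems (Theorem 2.5). One additional layer of oracle gates can turn a predictable class into one that is not weakly predictable (Corollary 7.1). Prediction differs in this respect from satisfiability, for which one layer is complete relative to every oracle.

Even trapdoor permutations that are evaluated in one step do not make shallow classes hard by any relativizing argument. The proof of Kearns and Valiant [14] uses more than this: with suitable hints in the examples, their *decryption* functions are shallow. Our theorem shows that, for relativizing proofs, some additional property is necessary.

### Limits of our model

These are oracle results. They do not suggest that actual formulas or automata are predictable, and they leave room for arguments that use the internal structure of a circuit. We have proved hardness against uniform probabilistic algorithms only. Since Boolean gates are free in our measure, the theorem does not distinguish formulas from DFAs. The question in [20] of whether those two problems are equivalent is not settled here.

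### Open problems

Can a nonrelativizing argument derive the unpredictability of DFAs from an arbitrary one-way function in logspace? The randomized encodings of [3] are a natural starting point.

Does a similar hierarchy hold for mistake-bounded prediction? Our predictor relies on random examples.

Finally, can collision-resistant hash functions of depth one be added to our oracle? Lemma 6.3 protects a random point, whereas an adversary seeking a collision chooses both points.
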